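\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nna}{N_{\mathrm{na}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\sml}{s_{\mathrm{ml}}}
\newcommand{\ssp}{s_{\mathrm{sp}}}

\title{Uniform Hypergraph Partitioning:\\ Sharp Sample Sizes for Non-adaptive and Iterative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

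\begin{abstract}
Ghoshdastidar and Dukkipati (JMLR, 2017) showed that $k$ classes planted in a weighted $m$-uniform hypergraph on $n$ vertices can be estimated consistently from order $nk^{2m-1}(\ln n)^2/\alpha_n$ uniformly sampled weights, where $\alpha_n$ is the scale of the mean weights. They asked for the smallest sample size at which any method is consistent. We determine it up to a factor $1+o(1)$ when $k\to\infty$, the classes have nearly equal sizes, and the weights have mean $a$ within classes and mean $b\asymp a$ elsewhere.
\\(i) If the edges are chosen in advance, the answer is $nk^{m-1}\ln k/\mathrm{KL}(a\|b)$.
\\(ii) If they are chosen iteratively, $m\ge3$, and $n$ is large enough to absorb a start-up cost, the answer is $nk\Gamma$, where $\Gamma$ comes from a stopping problem for one coin. For sparse hypergraphs, $\Gamma\sim1/\mathrm{KL}(b\|a)$.

Both results are minimax over the distributions of the weights, and both are attained in polynomial time when $k$ grows slowly enough. We also strengthen the sampling theorem of Ghoshdastidar and Dukkipati for general planted models and sampling distributions, obtaining exact recovery under weaker conditions than theirs.
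\end{abstract}

\section{Introduction}

In higher-order clustering, the similarity of $m$ data points is the weight of an edge of a uniform hypergraph. These weights have to be computed, and there are $\binom nm$ of them. Practical methods therefore evaluate only a sample. Some fix the sample in advance. Others use provisional clusters to decide which edges to evaluate next.

\citet{GD}, abbreviated GD below, analysed sampling under a planted partition model. Their main theorem bounds the error of a spectral method, tensor trace maximisation (TTM), applied to $N$ sampled edges. In the standard example with $k$ equal classes, it gives weak consistency from
\begin{equation}\label{eq:GD}
N\ge C\,nk^{2m-1}(\ln n)^2/\alpha_n
\end{equation}
uniform samples, provided that $\alpha_n\ge Ck^{2m-1}(\ln n)^2/n^{m-1}$. The third open problem in their paper asks for the minimum sample size over all algorithms. For bounded $k$, \citet{ALS} removed the logarithms and obtained the correct order. We treat growing $k$, where the problem turns out to have sharp thresholds.

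\subsection{Contributions}

Our first result concerns the general setting of GD, with arbitrary class sizes and any sampling distribution. Their conditions contain the factor $k(n_{\max}/n_{\min})(\ln n)^2$ and guarantee $o(n)$ errors. Theorem~\ref{thm:gen} replaces this factor by $\nu\ln n$ and guarantees no errors. Here $\nu$ never exceeds $kn_{\max}/n_{\min}$, and it is bounded when class sizes and expected degrees are balanced.

The two main results answer the open problem for the standard example. Theorem~\ref{thm:na} gives the minimum size of a sample chosen in advance, including the leading constant. It is smaller than \eqref{eq:GD} by a factor of order $k^m(\ln n)^2/\ln k$. Theorem~\ref{thm:ad} does the same for iterative sampling. That minimum is smaller than \eqref{eq:GD} by a factor of order $k^{2m-2}(\ln n)^2$, and it does not depend on $m$.

The second threshold has two restrictions. For $m=2$ our bounds differ by a factor of two. Also, the upper bound includes a start-up cost independent of $n$, and is sharp when this cost is negligible.

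Each theorem is derived from a few lemmas, which are proved in the appendix.

\subsection{Notation}

The order $m\ge2$ is fixed and limits are taken as $n\to\infty$. For a matrix $W$, we write $W_{i\cdot}$ for its $i$th row, $\|W\|_2$ and $\|W\|_F$ for its spectral and Frobenius norms, and $\|W\|_{2,\infty}=\max_i\|W_{i\cdot}\|_2$. The positive constants $c,C$ may change between occurrences. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $m$ and, where it is in force, on the constant $K$ in \eqref{eq:ass}.

\section{Description of the Problems}\label{sec:model}

A hidden map $\psi:\{1,\dots,n\}\to\{1,\dots,k\}$, with $2\le k<n$, divides the vertices into classes $\Vc_j$ of sizes $n_j\geq1$. The extreme sizes are $n_{\min}$ and $n_{\max}$. Every $m$-set $e=\{i_1,\dots,i_m\}$ has a weight $w_e\in[0,1]$. The weights are independent, and
\[
\mu_e:=\E w_e=\alpha_n\mathbf B_{\psi_{i_1}\dots\psi_{i_m}}
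\]
for a symmetric tensor $\mathbf B$. Nothing else is assumed about their distributions. The error of an estimate $\psi'$ is
\[
\Err=\Err(\psi,\psi')=\min_\sigma|\{i:\psi_i\ne\sigma(\psi'_i)\}|,
\]
where $\sigma$ ranges over permutations of the labels. Section~\ref{sec:gen} deals with this general model.

Sections~\ref{sec:na} and~\ref{sec:ad} deal with the \emph{homogeneous model}. Call an edge \emph{pure} if it lies inside one class. Pure edges have mean $a=a_n$ and all others have mean $b=b_n$. In the notation of GD, $a=\alpha_n(p+q)$ and $b=\alpha_nq$. We assume that, for a constant $K>1$,
\begin{equation}\label{eq:ass}
k\to\infty,\qquad k=o(n/\ln n),\qquad 0<b<a\le\min\{Kb,\,1-1/K\}.
\end{equation}
The partition belongs to
\[
\Psi=\bigl\{\psi:\ |n_j-n/k|\le3\sqrt{(n/k)\ln n}\ \text{ for all }j\bigr\}.
\]
By Chernoff's bound, independent uniform labels lie in $\Psi$ with probability $1-o(1)$.

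A \emph{procedure with budget $N$} is given $k,a,b$, reads at most $N$ weights, and returns $\psi'$. It may be randomised. Reading an edge again returns the same weight, so we assume that no edge is read twice. The procedure is \emph{non-adaptive} if it chooses all its edges before reading any. It is \emph{consistent} if $\E\,\Err=o(n)$, uniformly over $\psi\in\Psi$ and over all weight distributions with the given means.

Our procedures for this model replace each weight they read by a bit $y_e$ that equals $1$ with probability $w_e$. The bits are independent Bernoulli variables with means $a$ or $b$. Write $\E_a,\E_b$ for expectation over such a bit, and put
\[
\ell(1)=\ln\frac ab,\qquad \ell(0)=-\omega,\qquad \omega=\ln\frac{1-b}{1-a},
\]
\[
I_a=\E_a\ell=\mathrm{KL}(a\|b),\qquad I_b=-\E_b\ell=\mathrm{KL}(b\|a),\qquad \Delta=\frac{(a-b)^2}{b}.
\]
Then $|\ell|\le\ln K$, $\E_be^\ell=1$, $\Delta\le K$, and
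\begin{equation}\label{eq:div}
I_a\asymp I_b\asymp\E_a\ell^2\asymp\E_ae^\ell-1\asymp1-\E_be^{\ell/2}\asymp\Delta .
\end{equation}
Indeed, the first five quantities are the $\E_b$-expectations of $\ell e^\ell-e^\ell+1$, $e^\ell-1-\ell$, $\ell^2e^\ell$, $(e^\ell-1)^2$ and $(e^{\ell/2}-1)^2/2$. Each of these is comparable to $\ell^2$, and $\E_b\ell^2\asymp\Delta$.

\subsection{A Look at Earlier Results}

For fixed $k$, the results of \citet{ALS} show that uniform sampling gives weak consistency when $N\alpha_n/n\to\infty$, and that this order is necessary for binary weights. For growing $k$, one can apply the semidefinite method of \citet{LKC} to a uniform sample from the homogeneous model. It gives exact recovery from order $nk^{2m-3}(k+\ln n)/\alpha_n$ weights. \citet{DXY} prove exact recovery by a spectral method in general unweighted models. They assume balanced classes and a condition number $O(\sqrt{\ln n})$, which in the homogeneous model restricts $k$ to $O((\ln n)^{1/(2m-2)})$.

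For fully observed models, minimax rates and limits of exact recovery are studied by \citet{ZZ}, \citet{CLW}, \citet{LKH}, \citet{ZT} and \citet{DW}. \citet{BMNN} bound the detection threshold of sparse graphs with many classes. \citet{VL} treat tensors whose reduction to a graph is uninformative. These works do not optimise over the set of observed edges.

The closest work on the choice of edges concerns graphs. For fixed $k$, \citet{YP14,YP19} study random and adaptive sampling and find the optimal error exponent. For growing $k$, the relevant problem is clustering with a faulty oracle \citep{MS}, which has $m=2$ and $a+b=1$. There, \citet{XH} obtain exact recovery with $O(n(k+\ln n)/\Delta)$ queries plus a start-up cost, with a lower bound of the same order in a wide range. Thus the order $nk/\Delta$ is familiar for graphs. \citet{BMOT} study two classes under a different oracle. To our knowledge, neither of the leading constants below was known, nor was the order of the adaptive sample size for hypergraphs with growing $k$.

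We borrow several ideas. Clustering a small seed and comparing the other vertices with it appears in \citet{YP14} and \citet{MS}, and \citet{XH} treat the comparison as a bandit problem. Our search rule is a discretised form of sampling the most likely location, which goes back to \citet{PR} and \citet{Zig}; see also \citet{CK}. Its analysis uses the optimality of likelihood ratio stopping rules \citep{WW}. The leave-one-out argument in Section~\ref{sec:gen} follows \citet{AFWZ} and the hypergraph versions of \citet{GJ} and \citet{DXY}. The last of these also uses single linkage.

\section{Exact Recovery by Sampled TTM}\label{sec:gen}

Let $R_e$ be the $n\times n$ matrix whose $(i,j)$ entry is $1$ if $i,j$ are distinct vertices of $e$, and $0$ otherwise. The following algorithm is TTM with a different final step.

\paragraph{Algorithm TTM-SL.}
\begin{enumerate}
\item Form $A=\sum_ew_eR_e$, the diagonal matrix $D$ of its row sums, and $L=D^{-1/2}AD^{-1/2}$.
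\item Let $X\in\mathbb R^{n\times k}$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of $L$.
\item Apply single linkage to the rows of $X$: join pairs in increasing order of distance until $k$ components remain.
\end{enumerate}

Suppose now that $N$ edges are drawn with replacement from a known distribution $(p_e)$, which may depend on the weights. As in GD, let $\beta>0$ be a number with $\P(\max_ew_e/p_e>\beta)=o(1)$, where $0/0=0$. Our sampled algorithm takes $\beta$ as an input.

\paragraph{Algorithm Thinned TTM.}
\begin{enumerate}
\item Draw $N'$ from the Poisson distribution with mean $N/2$. Retain the first $\min\{N,N'\}$ samples.
\item Put $\theta=1-e^{-N/(2\beta)}$. Accept each distinct retained edge independently, with probability $\min\{1,\theta w_e/(1-e^{-Np_e/2})\}$.
\item Run TTM-SL with weight $1$ on accepted edges and weight $0$ on all others.
\end{enumerate}

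Let $\Ac=\E A$, $\Dc=\E D$, and $d=\min_i\sum_{e\ni i}\mu_e$, which we assume is positive. There is a symmetric $k\times k$ matrix $G$ with $\Ac_{ij}=G_{\psi_i\psi_j}$ for $i\ne j$. Put $g_i=G_{\psi_i\psi_i}/\Dc_{ii}$ and
\[
\delta=\lambda_{\min}(G)\min_i\frac{n_{\psi_i}}{\Dc_{ii}}-(g_{\max}-g_{\min}),\qquad
\nu=\max\Bigl\{\frac{n_{\max}}{n_{\min}},\ \max_i\sum_j\frac{\Ac_{ij}}{\Dc_{jj}}\Bigr\}.
\]
The quantities $d$ and $\delta$ are those of GD.

\begin{theorem}\label{thm:gen}
There is a constant $C=C(m)$ such that the following hold if $\delta>0$ and $\delta^2d\ge C\nu\ln n$.
\begin{enumerate}
\item[(i)] TTM-SL has $\Err=0$ with probability $1-O(1/n)$.
\item[(ii)] Thinned TTM has $\Err=0$ with probability $1-o(1)$, provided that
\[
N\ge C\Bigl(1+\frac\beta d\Bigr)\frac{\nu\ln n}{\delta^2}.
\]
\end{enumerate}
\end{theorem}

The sums $\sum_j\Ac_{ij}/\Dc_{jj}$ are constant on classes and add up to $n$ over $i$. Hence $\nu\le n/n_{\min}\le kn_{\max}/n_{\min}$, and the conditions of GD imply ours for large $n$. Each sum is also at most the ratio of the largest to the smallest expected degree. So in balanced models both conditions are weakened by a factor $k\ln n$. The new feature relative to later work is the generality of the statement. In the homogeneous model alone, the bound of \citet{LKC} is at least as good.

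\subsection{Proof of Theorem~\ref{thm:gen}}

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, and put $U=Z(Z^TZ)^{-1/2}$. Write
\[
\Lc=\Dc^{-1/2}\Ac\Dc^{-1/2}=\Kc-\diag(g),\qquad \Kc=\Dc^{-1/2}ZGZ^T\Dc^{-1/2}.
\]
The first lemma is contained in the analysis of GD.

\begin{lemma}\label{lem:gap}
The range of $U$ is invariant under $\Lc$. The eigenvalues of $\Lc$ on it are at least $\delta-g_{\min}$, and those on its orthogonal complement are at most $-g_{\min}$. In particular, $\delta\le2$.
\end{lemma}

Define
\[
E=\Dc^{-1/2}(A-\Ac)\Dc^{-1/2},\qquad F=\Dc^{-1}D-I,\qquad T=(I+F)^{1/2},\qquad W=T^{-1}X.
\]
Let $\Lambda$ be the diagonal matrix of the $k$ largest eigenvalues of $L$, so $\|\Lambda\|_2\le1$. Since $L=T^{-1}(\Lc+E)T^{-1}$,
\begin{equation}\label{eq:eig}
(\Lc+E)W=(I+F)W\Lambda .
\end{equation}
Put $\gamma=\sqrt{(\ln n)/d}$. By enlarging the constant in the theorem, we can make $\gamma\sqrt\nu/\delta$, and hence $\gamma$, smaller than any given constant. Whenever $\|E\|_2,\|F\|_2=O(\gamma)$, we have $\|L-\Lc\|_2=O(\gamma)\le\delta/4$. Weyl's inequality then gives
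\begin{equation}\label{eq:weyl}
\Lambda\succeq(3\delta/4-g_{\min})I,\qquad \lambda_{k+1}(L)\le\delta/4-g_{\min},
\end{equation}
where $\lambda_{k+1}$ is the $(k+1)$th largest eigenvalue.

\begin{lemma}\label{lem:loo}
With probability $1-O(1/n)$, we have $\|E\|_2,\|F\|_2=O(\gamma)$ and $\|EW\|_{2,\infty}=O(\gamma\|W\|_{2,\infty})$.
\end{lemma}

Work on this event and put $u=\|W\|_{2,\infty}$. Row $i$ of \eqref{eq:eig} reads
\[
W_{i\cdot}(\Lambda+g_iI)=(\Kc W)_{i\cdot}+(EW)_{i\cdot}-F_{ii}W_{i\cdot}\Lambda .
\]
Both $g_i$ and $(\Kc W)_{i\cdot}$ depend only on the class of $i$. The last two terms have norm $O(\gamma u)$, and $\Lambda+g_iI\succeq(3\delta/4)I$. Also, $\|X-W\|_{2,\infty}=O(\gamma u)$. Therefore two rows of $X$ from the same class are at distance $O(\gamma u/\delta)$.

The mean of the rows of $X$ in class $j$ is $\bar X_j=n_j^{-1/2}(U^TX)_{j\cdot}$, which has norm at most $n_{\min}^{-1/2}$. Thus $u\le n_{\min}^{-1/2}+O(\gamma u/\delta)$, and so $u\le2n_{\min}^{-1/2}$. Distances within a class are consequently at most
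\[
\frac{C\gamma}{\delta\sqrt{n_{\min}}}\le\frac1{4\sqrt{n_{\max}}}.
\]
The Davis--Kahan theorem gives $\|(I-UU^T)X\|_2=O(\gamma/\delta)$. Hence the singular values of $U^TX$ are at least $2^{-1/2}$, and for $j\ne l$,
\[
\|\bar X_j-\bar X_l\|_2\ge2^{-1/2}(1/n_j+1/n_l)^{1/2}\ge n_{\max}^{-1/2}.
\]
Rows from different classes are therefore at distance at least $1/(2\sqrt{n_{\max}})$. Single linkage returns the classes, which proves (i).

\begin{lemma}\label{lem:thin}
If $N\to\infty$, the acceptance indicators in Thinned TTM are within total variation distance $o(1)$ of independent Bernoulli variables with means $\theta\mu_e$.
\end{lemma}

The condition in (ii) forces $N\to\infty$. The model with means $\theta\mu_e$ has the same $\delta$ and $\nu$, and its minimum expected degree is $\theta d\ge\frac d3\min\{1,N/\beta\}$. Applying (i) to it proves (ii), after the constant is tripled.\qed

\section{The Minimum Sample Size for Non-adaptive Sampling}\label{sec:na}

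From now on we work in the homogeneous model under \eqref{eq:ass}. Define
\[
\Nna=\frac{nk^{m-1}\ln k}{I_a}.
\]
Some of our procedures begin by reading all edges inside a random \emph{seed} $S$. Its size is
\[
\sml=\Bigl\lceil\frac{C_1k\ln(k/\Delta)}{\Delta^{1/(m-1)}}\Bigr\rceil
\qquad\text{or}\qquad
\ssp=\Bigl\lceil C_1k^2\Bigl(\frac{\ln(k/\Delta)}{\Delta}\Bigr)^{1/(m-1)}\Bigr\rceil,
\]
according to whether it is partitioned by maximum likelihood or by TTM-SL. We also put $t_{\max}=\lceil C_0(\ln k)/\Delta\rceil$. Using \eqref{eq:div}, we fix $C_0$ so that for large $n$,
\begin{equation}\label{eq:tmax}
(\E_be^{\ell/2})^{t_{\max}-1}\le k^{-3}.
\end{equation}
The constant $C_1$ is then chosen sufficiently large.

\begin{theorem}\label{thm:na}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For Bernoulli weights, every non-adaptive procedure with budget $(1-\epsilon)\Nna$ has $\E\,\Err\ge(\epsilon-o(1))n$ for some $\psi\in\Psi$.
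\item[(ii)] If $(1+\epsilon)\Nna\le\binom nm$, there is a consistent non-adaptive procedure with budget $(1+\epsilon)\Nna$.
\item[(iii)] If $\ssp\le n$, there is a consistent non-adaptive procedure with budget $(1+\epsilon)\Nna+\ssp^m$ that runs in polynomial time.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) apply at every level of sparsity. In particular, they locate the threshold when the whole hypergraph is observed. Consistency is then possible if the ratio $(n/k)^{m-1}I_a/(m!\ln k)$ has lower limit greater than $1$, and impossible if it has upper limit less than $1$.

Part (ii) uses uniform sampling and exhaustive search. Part (iii) shows that a non-uniform design attains the same constant efficiently when $\ssp^m=o(\Nna)$.

\subsection{Proof of Theorem~\ref{thm:na}}

Let $\Mc(\phi)$ be the set of edges that are pure under a partition $\phi$. Put
\[
t(\phi)=\sum_j\Bigl(n_j-\max_l|\Vc_j\cap\phi^{-1}(l)|\Bigr).
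\]

\begin{lemma}\label{lem:comb}
If all classes of $\psi$ and $\phi$ have sizes in $[0.9r,1.1r]$, where $r\ge2m$, then
\[
\Err(\psi,\phi)\le3t(\phi)\qquad\text{and}\qquad
|\Mc(\psi)\setminus\Mc(\phi)|\ge t(\phi)\min_j\frac1{n_j}\binom{n_j}m .
\]
\end{lemma}

\begin{lemma}\label{lem:seed}
Let $s\in\{\sml,\ssp\}$ satisfy $s\le n$. Let $S$ be a uniformly random set of $s$ vertices, and put $S_j=S\cap\Vc_j$. With probability $1-o(1)$, the sets $S_j$ are recovered exactly, up to relabelling, from the weights inside $S$, and $\binom{|S_j|}{m-1}\ge t_{\max}$ for all $j$. If $s=\ssp$, the recovery takes polynomial time, and with probability $1-o(1)$ all the $S_j$ have size $(1+o(1))s/k$.
\end{lemma}

\paragraph{Part (i).}
Draw the labels independently and uniformly, and condition on the internal randomness of the procedure. Let $\P_\psi$ be the law of the observed weights, and let $\P_0$ be their law when all means equal $b$. A fixed edge is pure with probability $k^{1-m}$. The mutual information between $\psi$ and the observations is therefore at most
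\[
\E\,\mathrm{KL}(\P_\psi\|\P_0)\le(1-\epsilon)\Nna k^{1-m}I_a=(1-\epsilon)n\ln k .
\]
Given $\psi'$, we can describe $\psi$ by a permutation, the set of misclassified vertices, and their labels. The conditional entropy thus satisfies
\[
\epsilon n\ln k\le H(\psi\mid\psi')\le k\ln k+n\ln2+(\ln k)\,\E\,\Err .
\]
Hence $\E\,\Err\ge(\epsilon-o(1))n$. Partitions outside $\Psi$ contribute $o(n)$ to this expectation, and (i) follows.

\paragraph{Part (ii).}
Select each edge independently with probability $\theta=(1+\epsilon/2)\Nna/\binom nm$. The selection exceeds the budget with probability $o(1)$, in which case we return an arbitrary partition. Put $\ell_e=\ell(y_e)$ for selected edges and $\ell_e=0$ otherwise, and write $\ell(\Fc)=\sum_{e\in\Fc}\ell_e$. Return a maximiser of $\ell(\Mc(\phi))$ over $\phi\in\Psi$.

Let $Q=(1+\epsilon/2)n\ln k$, so that $\theta I_a|\Mc(\psi)|=(1+o(1))Q$. Fix a small $\zeta>0$. Call a cell $\Vc_j\cap\phi^{-1}(l)$ \emph{large} if it has more than $\zeta n_j$ vertices. Let $\Fc(\phi)\subseteq\Mc(\psi)\cap\Mc(\phi)$ consist of the edges lying inside a large cell. Note that $\Fc(\psi)=\Mc(\psi)$.

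Each class has fewer than $1/\zeta$ large cells, so $\Fc(\phi)$ takes at most $(1+1/\zeta)^n=e^{o(Q)}$ values. By \eqref{eq:div}, each sum $\ell(\Fc(\phi))$ has bounded terms and variance $O(Q)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,
\begin{equation}\label{eq:cells}
\bigl|\ell(\Fc(\phi))-\theta I_a|\Fc(\phi)|\bigr|\le\zeta Q\qquad\text{for all }\phi\in\Psi .
\end{equation}
If \eqref{eq:cells} holds and $\phi$ scores at least as much as $\psi$, then by Lemma~\ref{lem:comb},
\begin{equation}\label{eq:rest}
\ell(\Mc(\phi)\setminus\Fc(\phi))\ge\theta I_a|\Mc(\psi)\setminus\Mc(\phi)|-2\zeta Q\ge\bigl(t(\phi)/n-3\zeta\bigr)Q .
\end{equation}

The set $\Mc(\phi)\setminus\Fc(\phi)$ contains at most $\zeta|\Mc(\psi)|$ edges of $\Mc(\psi)$. Indeed, two random distinct vertices of a class lie in a common small cell with probability at most $\zeta$. For those edges $\E e^{\ell_e}\le1+C\theta I_a$, and for its other edges $\E e^{\ell_e}=1$. By Markov's inequality, \eqref{eq:rest} has unconditional probability at most $\exp\{-(t(\phi)/n-C\zeta)Q\}$.

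At most $k^k2^nk^t$ partitions have $t(\phi)=t$: choose the most frequent label in each class, the exceptional vertices, and their labels. For fixed $\eta>0$, it follows that
\[
\P\bigl(t(\psi')\ge\eta n\bigr)\le o(1)+k^k2^n\sum_{\eta n\le t\le n}\exp\{-\tfrac12\epsilon t\ln k+C\zeta Q\}.
\]
This tends to zero if $\zeta$ is small enough relative to $\epsilon\eta$. Lemma~\ref{lem:comb} now gives (ii).

\paragraph{Part (iii).}
Choose a seed $S$ of size $\ssp$. Choose a uniformly random family $\mathcal R$ of $\lfloor(1+\epsilon)\Nna/n\rfloor$ distinct $(m-1)$-subsets of $S$. This is possible because $\binom{\ssp}{m-1}\ge ck^{2m-2}(\ln k)/\Delta$. Read all edges inside $S$, and all edges $f\cup\{v\}$ with $f\in\mathcal R$ and $v\notin S$. This design is non-adaptive and within the budget.

Partition the seed, and condition on the event of Lemma~\ref{lem:seed}. This event does not involve $\mathcal R$ or the edges that leave $S$. Assign $v\notin S$ to a class maximising
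\[
Y_j(v)=\sum_{f\in\mathcal R,\ f\subseteq S_j}\ell(y_{f\cup\{v\}}).
\]
For $j\ne\psi_v$ we have $\E e^{Y_j(v)}=1$. So the probability that some wrong class scores at least $(1+\epsilon/2)\ln k$ is at most $k^{-\epsilon/2}$.

For $j=\psi_v$, the number of terms is hypergeometric. Its mean is $(1+\epsilon+o(1))(\ln k)/I_a$, and its variance is at most its mean. Thus $Y_j(v)$ has mean $(1+\epsilon+o(1))\ln k$ and variance $O(\ln k)$. By Chebyshev's inequality, it exceeds $(1+\epsilon/2)\ln k$ with probability $1-o(1)$. Each vertex is therefore misclassified with probability $o(1)$, uniformly.\qed

\section{The Minimum Sample Size for Iterative Sampling}\label{sec:ad}

Once the seed has been partitioned, each vertex $v\notin S$ has $k$ coins associated with it. To \emph{toss coin $j$} is to read $y_{f\cup\{v\}}$ for a new $(m-1)$-subset $f$ of $S_j$. Coin $\psi_v$ has mean $a$ and the others have mean $b$. We have to find the exceptional coin.

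The cost of doing so is governed by a problem about one coin. Let $\P_a$ and $\P_b$ be the laws of an infinite sequence of independent tosses with mean $a$ and $b$, respectively. Define
\begin{equation}\label{eq:Gamma}
\varphi(x)=\inf\{\P_a(\tau<\infty):\E_b\tau\le x\},\qquad
\Gamma=\int_0^\infty\varphi(x)\,dx,\qquad \Nad=nk\Gamma ,
\end{equation}
where $\tau$ ranges over randomised stopping times with values in $\{0,1,\dots,\infty\}$. One may think of $\tau$ as the time at which the coin is discarded. Lemma~\ref{lem:coin} below shows that
\begin{equation}\label{eq:Gammabd}
\frac1{I_b}\le\Gamma\le\frac{1+\omega}{I_b}.
\end{equation}
In particular, $\Gamma\sim1/I_b$ whenever $a-b\to0$.

\paragraph{Algorithm Seeded Search.} The parameters are $s\in\{\sml,\ssp\}$ and a step $\eta\in(0,1]$.
\begin{enumerate}
\item Choose and partition a seed $S$ of size $s$, as in Lemma~\ref{lem:seed}.
\item For each $v\notin S$, put the $k$ coins in a uniformly random order and give each the score $0$. A toss with outcome $y$ adds $\ell(y)$ to the score of its coin.
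\item In round $r=1,2,\dots$, visit the coins of $v$ in this order. Toss each for as long as its score exceeds $-r\eta$.
\item As soon as some coin has been tossed $t_{\max}$ times, assign $v$ to its class and move to the next vertex.
\end{enumerate}
If the budget or the supply of subsets runs out, the algorithm returns an arbitrary partition.

\begin{theorem}\label{thm:ad}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $m\ge3$. For Bernoulli weights, every procedure with budget $(1-\epsilon)\Nad$ satisfies, for some $\psi\in\Psi$,
\[
\E\,\Err\ge\Bigl(\frac{\epsilon}{4\ln(2K/\epsilon)}-o(1)\Bigr)n .
\]
For $m=2$, the same holds with budget $(1-\epsilon)\Nad/2$.
\item[(ii)] Let $m\ge2$ and $s\in\{\sml,\ssp\}$, with $s\le n$. Seeded Search with $\eta=\ln(1+\epsilon/2)$ is consistent with budget $(1+\epsilon)\Nad+s^m$. It runs in polynomial time if $s=\ssp$.
\end{enumerate}
\end{theorem}

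Hence, for $m\ge3$, the threshold is exactly $\Nad$ whenever
\begin{equation}\label{eq:range}
k^{m-1}\,(\ln(k/\Delta))^m\,\Delta^{-1/(m-1)}=o(n).
\end{equation}

\subsection{A Special Case}

In the sparse form of the example of GD, both thresholds have closed forms.

\begin{corollary}\label{cor:sparse}
Let $m\ge3$, $a=\alpha_n(p+q)$ and $b=\alpha_nq$, with fixed $p,q>0$. Suppose that $\alpha_n\to0$, $k\to\infty$ and $k^{m-1}(\ln n)^m=o(n\alpha_n^{1/(m-1)})$. The thresholds for consistency of non-adaptive and adaptive procedures are, respectively,
\[
\frac{(1+o(1))\,nk^{m-1}\ln k}{\alpha_n\bigl((p+q)\ln(1+p/q)-p\bigr)}
\qquad\text{and}\qquad
\frac{(1+o(1))\,nk}{\alpha_n\bigl(p-q\ln(1+p/q)\bigr)} .
\]
Both are attained in polynomial time if $k^{2m-1}(\ln n)^m=o(n\alpha_n^{1/(m-1)})$.
\end{corollary}

GD show that sampling with $p_e\propto w_e$ removes the factor $1/\alpha_n$ from \eqref{eq:GD}. As they note, this distribution requires all the weights, and they view iterative schemes as approximations to it. Corollary~\ref{cor:sparse} shows what iteration can achieve when every weight read is counted. In the worst case the factor $1/\alpha_n$ remains, and the gain over the best fixed design is of order $k^{m-2}\ln k$.

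\subsection{Proof of Theorem~\ref{thm:ad}}

For one coin, let $Y_t$ be the score after $t$ tosses. For $h\ge0$, put
\[
\tau_h=\inf\{t\ge0:Y_t\le-h\},\qquad x_h=\E_b\tau_h,\qquad \pi_h=\P_a(\tau_h<\infty).
\]

\begin{lemma}\label{lem:coin}
The following hold.
\begin{enumerate}
\item[(a)] $\pi_h\le e^{-h}$ and $x_h\le(h+\omega)/I_b$.
\item[(b)] $e^{-I_bx}\le\varphi(x)\le\min\{1,e^{\omega-I_bx}\}$. In particular, \eqref{eq:Gammabd} holds.
\item[(c)] For every $\eta>0$,
\[
\sum_{r\ge1}\bigl(x_{r\eta}-x_{(r-1)\eta}\bigr)\frac{\pi_{(r-1)\eta}+\pi_{r\eta}}2\le e^\eta\Gamma .
\]
\end{enumerate}
\end{lemma}

The lower bound requires some care, because one edge carries information about $m$ vertices. Bounding the number of edges read at each vertex would lose a factor $m$. We instead bound the number of tosses of \emph{wrong} coins. For $m\ge3$, an edge can be such a toss for only one of its vertices.

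\begin{lemma}\label{lem:search}
Among $k$ independent coins, a uniformly random coin $J$ has mean $a$ and the others have mean $b$. A randomised sequential rule makes a bounded number of tosses and returns $\hat J$. Let $M$ be the number of tosses of coins other than $J$. For every fixed $\kappa>0$,
\[
\E M\ge k\Gamma-\frac k{I_b}\Bigl(Ke^{-\kappa}+\kappa\,\P(\hat J\ne J)+o(1)\Bigr),
\]
where the $o(1)$ term does not depend on the rule.
\end{lemma}

\paragraph{Part (i).}
Draw independent uniform labels, and fix a vertex $v$. Condition on all labels except $J=\psi_v$. Reading an edge $e\ni v$ such that $e\setminus\{v\}$ lies in class $j$ is a fresh toss of coin $j$. The law of every other weight is known and does not depend on $J$, so those weights can be simulated.

After the procedure ends, pick $u\ne v$ uniformly from the estimated class of $v$, and put $\hat J_v=\psi_u$. If there is no such $u$, put $\hat J_v=1$. This defines a rule to which Lemma~\ref{lem:search} applies. Its count $M_v$ is the number of edges $e\ni v$ read for which $e\setminus\{v\}$ lies in a single class other than $\psi_v$.

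Suppose that an estimated class has $z\ge2$ vertices, of which $z'$ are misclassified under the optimal permutation. The expected number of its vertices with $\hat J_v\ne\psi_v$ is at most $z'+(z-z')z'/(z-1)\le2z'$. There are at most $k$ singleton classes, so
\[
\sum_v\P(\hat J_v\ne\psi_v)\le2\,\E\,\Err+k .
\]

Let $m\ge3$, and suppose that an edge $e$ is counted in both $M_u$ and $M_v$, with $u\ne v$. The sets $e\setminus\{u\}$ and $e\setminus\{v\}$ each lie in one class, and they intersect. Then $e$ is pure, a contradiction. So $\sum_vM_v$ is at most the budget. For $m=2$ it is at most twice the budget. In both cases $\sum_vM_v\le(1-\epsilon)nk\Gamma$.

Average Lemma~\ref{lem:search} over the other labels and sum over $v$. Since $I_b\Gamma\ge1$, we obtain
\[
\epsilon\le Ke^{-\kappa}+2\kappa\,\E\,\Err/n+o(1).
\]
Take $\kappa=\ln(2K/\epsilon)$. Partitions outside $\Psi$ contribute $o(n)$ to $\E\,\Err$, and (i) follows.

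\paragraph{Part (ii).}
Condition on $S$ and on the success of its partition, which costs at most $s^m$ weights. The searches for different vertices use disjoint sets of new edges, so they are independent. Ignore the budget for the moment, and extend every coin to an infinite sequence of tosses. Fix $v\notin S$.

Let $h$ be the first multiple of $\eta$ that is at least $\ln k$. With probability at least $1-1/k$, the correct coin has $\tau_h=\infty$, and then the search ends by round $h/\eta$. A wrong coin can reach $t_{\max}$ tosses by that round only if $Y_{t_{\max}-1}>-h$. By \eqref{eq:tmax} and Markov's inequality, this has probability at most $e^{h/2}k^{-3}$. Hence $v$ is misclassified with probability $O(1/k)$.

In round $r$, a wrong coin is tossed at most $\tau_{r\eta}-\tau_{(r-1)\eta}$ times. If it precedes the correct coin, it is visited in this round only if the correct coin has $\tau_{(r-1)\eta}<\infty$. If it follows the correct coin, it is visited only if the correct coin has $\tau_{r\eta}<\infty$. The two orders are equally likely, and the coins and the order are independent. By Lemma~\ref{lem:coin}(c), each wrong coin is tossed at most $e^\eta\Gamma$ times on average. The expected cost of $v$ is therefore at most
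\[
ke^\eta\Gamma+t_{\max}=(1+\epsilon/2+o(1))k\Gamma .
\]
The cost of a vertex never exceeds $kt_{\max}$. So the total cost has variance $O(nk^2\Gamma t_{\max})=O(\Nad^2(\ln k)/n)$. By Chebyshev's inequality, the budget runs out with probability $o(1)$.\qed

\section{Conclusion}

We have found the minimum number of weights needed to partition a homogeneous planted hypergraph with many classes, for fixed designs and for iterative ones. The two answers differ in the power of $k$, and in the sparse case they involve opposite directions of the Kullback--Leibler divergence. The following questions remain open.

\medskip\noindent{\it(i)} What is the adaptive constant for graphs?\\
When $m=2$, an impure edge is a wrong toss for both of its endpoints. Under \eqref{eq:range}, our argument places the threshold between $\Nad/2$ and $\Nad$.

\medskip\noindent{\it(ii)} What is the true start-up cost?\\
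We do not claim that $\sml^m$ or $\ssp^m$ is optimal. The adaptive sample size outside the range \eqref{eq:range} is not determined here.

\medskip\noindent{\it(iii)} Are there sharp thresholds for a general tensor $\mathbf B$?\\
Theorem~\ref{thm:gen} gives only a sufficient condition, and it still requires $\delta>0$.

\appendix
\section{Proofs of the Lemmas and the Corollary}

\subsection{Proof of Lemma~\ref{lem:gap}}
Both $\Dc_{ii}$ and $g_i$ are constant on classes. Hence the range of $U$ is invariant under $\Kc$ and $\diag(g)$, and $\Kc$ vanishes on its orthogonal complement. Moreover, $U^T\Kc U=PGP$, where $P$ is diagonal with $P_{jj}^2=n_j/\Dc_{ii}$ for $i\in\Vc_j$. Since $\delta>0$ forces $\lambda_{\min}(G)>0$, the eigenvalues of $\Lc$ on the range of $U$ are at least $\lambda_{\min}(G)\min_jP_{jj}^2-g_{\max}=\delta-g_{\min}$. On the complement, $\Lc$ acts as $-\diag(g)$. Finally, $\Lc$ is similar to a stochastic matrix, so its spectrum lies in $[-1,1]$.\qed

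\subsection{Proof of Lemma~\ref{lem:loo}}
We use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}. Let $B_e$ be independent centred $p\times q$ matrices with $\|B_e\|_2\le R$, and suppose that $\sum\E B_eB_e^T$ and $\sum\E B_e^TB_e$ have norm at most $\sigma^2$. Then
\[
\P\Bigl(\Bigl\|\sum B_e\Bigr\|_2\ge t\Bigr)\le(p+q)\exp\Bigl(-\frac{t^2}{2\sigma^2+2Rt/3}\Bigr).
\]
If $p+q\le2n^2$, the norm is thus $O(\sigma\sqrt{\ln n}+R\ln n)$ with probability at least $1-n^{-2}$. For vectors one may take $\sigma^2=\sum\E\|B_e\|_2^2$. We apply this $O(n)$ times, using $d\ge\ln n$.

\emph{Step 1: operator norms.}
Put $\xi_e=w_e-\mu_e$, so that $|\xi_e|\le1$ and $\E\xi_e^2\le\mu_e$. Let $\Pi_e$ be the diagonal indicator matrix of $e$. Then $E=\sum\xi_eE_e$ and $F=\sum\xi_eF_e$, where
\[
E_e=\Dc^{-1/2}R_e\Dc^{-1/2},\qquad F_e=(m-1)\Dc^{-1}\Pi_e .
\]
We have $R_e^2\preceq(m-1)^2\Pi_e$ and $\Dc\succeq(m-1)dI$. Hence $E_e^2$ and $F_e^2$ are both at most $F_e/d\preceq I/d^2$ in the semidefinite order. Since $\sum\mu_eF_e=I$, Bernstein's inequality applies with $R=\sigma^2=1/d$ and gives $\|E\|_2,\|F\|_2=O(\gamma)$.

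Use a superscript $(i)$ for the quantities obtained on replacing $w_e$ by $\mu_e$ for every $e\ni i$. If $D^{(i)}$ is singular, set $W^{(i)}$ and $\Lambda^{(i)}$ to zero. The same argument gives $\|E^{(i)}\|_2,\|F^{(i)}\|_2=O(\gamma)$ for all $i$. Thus \eqref{eq:weyl} also holds for every $L^{(i)}$.

\emph{Step 2: residuals.}
Put $u_i=\|W^{(i)}\|_{2,\infty}$. By \eqref{eq:eig} for the modified weights,
\[
Q_i:=(\Lc+E)W^{(i)}-(I+F)W^{(i)}\Lambda^{(i)}=\sum_{e\ni i}\xi_e\bigl(E_eW^{(i)}-F_eW^{(i)}\Lambda^{(i)}\bigr).
\]
The matrices in parentheses are independent of $(\xi_e)_{e\ni i}$. The one indexed by $e$ vanishes outside the rows $j\in e$, and its row $j$ has norm $O(u_i/\sqrt{d\,\Dc_{jj}})$. Furthermore,
\[
\sum_{e\ni i}\mu_e\sum_{j\in e}\frac1{\Dc_{jj}}=\frac1{m-1}+\sum_j\frac{\Ac_{ij}}{\Dc_{jj}}\le2\nu .
\]
Condition on the weights of edges that avoid $i$, and regard the matrices as vectors. Bernstein's inequality with $R=O(u_i/d)$ and $\sigma^2=O(\nu u_i^2/d)$ gives the first of the bounds
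\begin{equation}\label{eq:res}
\|Q_i\|_F=O(\gamma\sqrt\nu\,u_i),\qquad \|(EW^{(i)})_{i\cdot}\|_2=O(\gamma u_i).
\end{equation}
The second follows in the same way from $(EW^{(i)})_{i\cdot}=\sum_{e\ni i}\xi_e(E_eW^{(i)})_{i\cdot}$, for which $\sigma^2=O(u_i^2/d)$.

\emph{Step 3: comparison.}
Let $Y=TW^{(i)}$, so that $LY-Y\Lambda^{(i)}=T^{-1}Q_i$. By \eqref{eq:weyl}, every diagonal entry of $\Lambda^{(i)}$ exceeds $\lambda_{k+1}(L)$ by at least $\delta/2$. Projecting each column onto the orthogonal complement of the range of $X$ gives
\[
\|(I-XX^T)Y\|_F\le\frac2\delta\|T^{-1}Q_i\|_F=O\Bigl(\frac{\gamma\sqrt\nu}\delta u_i\Bigr).
\]
Hence $W^{(i)}=WH+\Xi$, where $H=X^TY$ and $\Xi=T^{-1}(I-XX^T)Y$ satisfies $\|\Xi\|_F\le u_i/10$.

The singular values of $Y=T(T^{(i)})^{-1}X^{(i)}$ are $1+O(\gamma)$, and $u_i\le2$. The last display therefore shows that the singular values of $H$ lie in $[1/2,2]$. It follows that $u_i\le2\|W\|_{2,\infty}+u_i/10$, so $u_i\le3\|W\|_{2,\infty}$. Finally, by \eqref{eq:res},
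\[
\|(EW)_{i\cdot}\|_2\le2\bigl(\|(EW^{(i)})_{i\cdot}\|_2+\|E\|_2\|\Xi\|_F\bigr)=O(\gamma\|W\|_{2,\infty}).
\]
This holds for all $i$, as required.\qed

\subsection{Proof of Lemma~\ref{lem:thin}}
Since $\P(N'>N)=o(1)$, we may suppose that $N'$ samples are retained. Given the weights and $(p_e)$, the edges then appear independently, with probabilities $1-e^{-Np_e/2}$. If $\max_ew_e/p_e\le\beta$, concavity gives
\[
1-e^{-Np_e/2}\ge1-e^{-Nw_e/(2\beta)}\ge\theta w_e .
\]
In that case the edges are accepted independently with probabilities exactly $\theta w_e$. So, outside an event of probability $o(1)$, the indicators can be coupled with conditionally independent Bernoulli variables of means $\theta w_e$. Because the weights are independent, these variables are unconditionally independent, with means $\theta\mu_e$.\qed

\subsection{Proof of Lemma~\ref{lem:comb}}
Let $o_j=\max_l|\Vc_j\cap\phi^{-1}(l)|$, and call $j$ good if $o_j\ge2n_j/3$. Two good classes cannot share a maximising label, since $1.2r>1.1r$. Match each good class to its label and extend this to a permutation. A good class contributes $n_j-o_j$ errors, and any other class contributes at most $n_j\le3(n_j-o_j)$. This proves the first bound.

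A random $m$-subset of $\Vc_j$, listed in random order, is pure under $\phi$ only if its first two vertices have the same label. This has probability at most $(o_j-1)/(n_j-1)\le o_j/n_j$. Summing $\binom{n_j}m(1-o_j/n_j)$ over $j$ proves the second bound.\qed

\subsection{Proof of Lemma~\ref{lem:seed}}
Put $r=s/k$, $r_j=|S_j|$ and $\lambda=\ln(k/\Delta)$. Since $\Delta\le K$ and $k\to\infty$, for large $n$ we have
\[
\lambda\ge\tfrac12\ln k,\qquad \ln s\le4\lambda,\qquad \Delta r^{m-1}\ge C_1\lambda,\qquad r\ge cC_1\ln k .
\]
Each $r_j$ is hypergeometric with mean $(1+o(1))r$. For large $C_1$, Chernoff's bound puts all the $r_j$ in $[0.9r,1.1r]$ with probability $1-o(1)$, and then $\binom{r_j}{m-1}\ge t_{\max}$. If $s=\ssp$, then $r\ge k$, and the same bound gives $r_j=(1+o(1))r$ uniformly. Condition on such a seed, and restrict $\psi$ to it.

\emph{The case $s=\sml$.}
Maximise $\sum_{e\in\Mc(\phi)}\ell(y_e)$ over partitions $\phi$ of $S$ into $k$ classes with sizes in $[0.9r,1.1r]$. Note that $\E_ae^{-\ell/2}=\E_be^{\ell/2}$. Markov's inequality, \eqref{eq:div} and Lemma~\ref{lem:comb} show that $\phi$ scores at least as much as $\psi$ with probability at most
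\[
(\E_be^{\ell/2})^{|\Mc(\psi)\triangle\Mc(\phi)|}\le\exp\{-c\Delta r^{m-1}\Err(\psi,\phi)\}\le s^{-3\,\Err(\psi,\phi)},
\]
if $C_1$ is large. Up to relabelling, at most $(sk)^z\le s^{2z}$ partitions have error $z$. Summing over $z\ge1$ gives failure probability $O(1/s)$.

\emph{The case $s=\ssp$.}
We check the conditions of Theorem~\ref{thm:gen} on $S$. Here $G=\chi\mathbf 1\mathbf 1^T+\diag(\chi_1,\dots,\chi_k)$, where
\[
\chi=b\binom{s-2}{m-2},\qquad \chi_j=(a-b)\binom{r_j-2}{m-2}\asymp(a-b)r^{m-2}.
\]
For $i\in S_j$, we have $\Dc_{ii}=(s-1)\chi+(r_j-1)\chi_j\asymp bs^{m-1}$ and
\[
0\le g_i-\frac1{s-1}=\frac{(s-r_j)\chi_j}{(s-1)\Dc_{ii}}\le\frac{\chi_j}{\Dc_{ii}}.
\]
Since $\lambda_{\min}(G)\ge\min_j\chi_j$ and $r\to\infty$, it follows that $\delta\ge c(a-b)/(bk^{m-1})$. Therefore
\[
\delta^2d\ge c\Delta s^{m-1}/k^{2m-2}\ge cC_1\lambda\ge(cC_1/4)\ln s .
\]
Class sizes and expected degrees are balanced, so $\nu=O(1)$. Theorem~\ref{thm:gen}(i) applies when $C_1$ is large.\qed

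\subsection{Proof of Corollary~\ref{cor:sparse}}
As $\alpha_n\to0$, we have $\omega\to0$, $\Delta\asymp\alpha_n$ with constants depending on $p,q$, and
\[
I_a\sim\alpha_n\bigl((p+q)\ln(1+p/q)-p\bigr),\qquad I_b\sim\alpha_n\bigl(p-q\ln(1+p/q)\bigr).
\]
The first growth condition gives \eqref{eq:ass}, $\ln(k/\Delta)=O(\ln n)$, $\Nna=o(\binom nm)$, $\sml\le n$ and $\sml^m=o(\Nad)$. The second gives $\ssp\le n$ and $\ssp^m=o(\Nad)$, and we have $\Nad=o(\Nna)$. Apply Theorems~\ref{thm:na} and~\ref{thm:ad} and \eqref{eq:Gammabd}.\qed

\subsection{Proof of Lemma~\ref{lem:coin}}
If $\E_b\tau<\infty$, a change of measure and Wald's identity give
\begin{equation}\label{eq:wald}
\P_a(\tau<\infty)=\E_be^{Y_\tau},\qquad \E_bY_\tau=-I_b\,\E_b\tau .
\end{equation}
Since $Y_{t\wedge\tau_h}\ge-h-\omega$, the second identity gives $\E_b(t\wedge\tau_h)\le(h+\omega)/I_b$. Letting $t\to\infty$ bounds $x_h$, and the first identity then bounds $\pi_h$. This proves (a).

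The lower bound in (b) follows from \eqref{eq:wald} and Jensen's inequality. The upper bound follows by taking $\tau=0$, or $\tau=\tau_h$ with $h=I_bx-\omega$ when this is non-negative. Integration gives \eqref{eq:Gammabd}.

For (c), define
\[
V(z)=\inf_\tau\E_b\bigl[ze^{Y_\tau}+\tau\bigr],\qquad z\ge0 .
\]
Randomisation does not lower this infimum. The function $V$ is concave, and $0\le V(z)\le z$. We have $V(z)=z$ for $z\le1$, and $V(z)<z$ for large $z$ by (a). Hence $\{z:V(z)=z\}=[0,z_*]$ for some $z_*\in[1,\infty)$. Conditioning on the first toss gives
\[
V(z)=\min\{z,\ 1+\E_bV(ze^\ell)\}.
\]
Let $z=z_*e^h$. Then $\tau_h$ is the first time that $ze^{Y_t}\le z_*$, so $V(ze^{Y_{t\wedge\tau_h}})+t\wedge\tau_h$ is a non-negative $\P_b$-martingale. Fatou's lemma gives $z\pi_h+x_h\le V(z)$. By \eqref{eq:wald}, we also have $V(z)\le z\varphi(x)+x$ for every $x$. Thus
\begin{equation}\label{eq:tangent}
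\varphi(x)\ge\pi_h+\frac{x_h-x}{z_*e^h}\qquad\text{for all }x,h\ge0 .
\end{equation}

Put $h'=h+\eta$ and $\rho=x_{h'}-x_h\ge0$. Since $\pi_{h'}\ge\varphi(x_{h'})$, \eqref{eq:tangent} gives $\pi_h-\pi_{h'}\le\rho/(z_*e^h)$. Now use \eqref{eq:tangent} with $h'$ in place of $h$:
\[
\int_{x_h}^{x_{h'}}\varphi\ \ge\ \rho\Bigl(\pi_{h'}+\frac{\rho}{2z_*e^{h'}}\Bigr)
\ \ge\ \rho\Bigl(\pi_{h'}+e^{-\eta}\frac{\pi_h-\pi_{h'}}2\Bigr)
\ \ge\ e^{-\eta}\rho\,\frac{\pi_h+\pi_{h'}}2 .
\]
Summing over $h=0,\eta,2\eta,\dots$ proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:search}}
Put $t_0=\lceil\sqrt k/I_b\rceil$ and $h=\ln k$. Fix an integer $t$ with $t_0\le t\le\kappa k/I_b$. We build a stopping time for one coin from the given rule.

Run the rule until it stops or has made $t$ tosses. Mark every coin that has been tossed at least $t_0$ times. If the rule has stopped, also mark $\hat J$. At most $1+\kappa\sqrt k$ coins are marked. Continue to toss each marked coin separately, possibly forever, until the sum of $\ell$ over its additional tosses is at most $-h$. Let $\tau^j$ be the total number of tosses of coin $j$.

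Give all coins other than $j$ mean $b$, and regard their outcomes as auxiliary randomness. Then $\tau^j$ is a randomised stopping time for coin $j$. Choosing $j$ uniformly gives a single randomised stopping time $\tau$.

Under $\P_b$, all $k$ coins have mean $b$, whichever $j$ is chosen. Lemma~\ref{lem:coin}(a) therefore gives
\[
\E_b\tau=\frac1k\sum_j\E_b\tau^j\le\frac tk+\frac{\xi}{I_b},\qquad
\xi:=\frac{(1+\kappa\sqrt k)(\ln k+\omega)}k=o(1).
\]

Under $\P_a$, we have the original experiment with $J=j$. The probability that coin $J$ is marked and its additional tosses end is at most $\pi_h\le1/k$. If coin $J$ is unmarked, then either the rule stopped with $\hat J\ne J$, or it made $t$ tosses of which fewer than $t_0$ were of coin $J$. By the definition of $\varphi$,
\[
\varphi\Bigl(\frac tk+\frac\xi{I_b}\Bigr)\le\P_a(\tau<\infty)\le\P(M>t-t_0)+\P(\hat J\ne J)+\frac1k .
\]

Sum over $t$. There are at most $\kappa k/I_b$ terms, and $\varphi$ is non-increasing, so
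\[
\E M\ge k\int_{t_0/k+\xi/I_b}^{\kappa/I_b}\varphi(x)\,dx-\frac{\kappa k}{I_b}\Bigl(\P(\hat J\ne J)+\frac1k\Bigr).
\]
The lower limit of integration is $o(1/I_b)$, and $\varphi\le1$. By Lemma~\ref{lem:coin}(b), the integral of $\varphi$ beyond $\kappa/I_b$ is at most $e^{\omega-\kappa}/I_b\le Ke^{-\kappa}/I_b$. The lemma follows.\qed

\end{document}
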